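# Sharp classification boundaries for all quadratic weighting rules in non-sparse settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional quadratic classifiers of Aoshima and Yata are built from weight matrices that solve a trace equation, and four solutions have been studied. We ask what all the solutions are, and how far apart two populations must be, in the divergence attached to a solution, when the weights are unknown. The solutions correspond to affine spaces of symmetric matrices. For every such space, with bounded eigenvalues and comparable sample sizes, we determine the smallest divergence that permits a prescribed misclassification rate, up to constants that do not depend on the space. The answer is given by a semidefinite program, which also yields a rate-optimal quadratic classifier. In particular, fixed sample sizes suffice for all divergences of order $p$ exactly when the space has dimension $o(p^2)$. For rules defined by a graph, the boundary is a vertex-deletion parameter and is not determined by the number of edges.

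**Keywords:** Discriminant analysis; Heterogeneity; Intrinsic freeness; Large $p$ small $n$; Minimax separation

## 1 Introduction

In high dimension, two populations can often be told apart long before their parameters can be estimated. This paper determines how much of a difference between covariance matrices can be used in that way.

Let $\pi_1,\pi_2$ be $p$-variate populations with unknown means $\mu_i$ and unknown covariance matrices $\Sigma_i\succ0$. Write $\mu_{12}=\mu_1-\mu_2$ and $\Sigma_{12}=\Sigma_1-\Sigma_2$. Independent samples of sizes $n_i$ give sample means $\bar x_i$ and unbiased sample covariance matrices $S_i$. Put $n=\min\{n_1,n_2\}$ and $n_{\max}=\max\{n_1,n_2\}$. A further independent observation $x_0$ is to be classified, and $e(i)$ is the probability of error when $x_0\in\pi_i$.

Aoshima and Yata (2019) assign $x_0$ to the population with the smaller value of
$$W_i(A_i)=(x_0-\bar x_i)^TA_i(x_0-\bar x_i)-\operatorname{tr}(S_iA_i)/n_i-\log|A_i|.\tag{1.1}$$
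The weights $A_i\succ0$ must solve the trace equation
$$\operatorname{tr}\{\Sigma_i(A_{i'}-A_i)\}=\operatorname{tr}(A_i^{-1}A_{i'})-p\qquad(i\ne i').\tag{1.2}$$
The expected margin for $x_0\in\pi_i$ is then the nonnegative divergence
$$\Delta_i=\mu_{12}^TA_{i'}\mu_{12}+\operatorname{tr}(A_i^{-1}A_{i'})-p-\log|A_i^{-1}A_{i'}|.\tag{1.3}$$
Let $\Delta_{\min}=\min\{\Delta_1,\Delta_2\}$. They study four solutions:
$$\text{(I) }A_i=I_p,\quad\text{(II) }A_i=\frac{p}{\operatorname{tr}\Sigma_i}I_p,\quad\text{(III) }A_i=(\operatorname{diag}\Sigma_i)^{-1},\quad\text{(IV) }A_i=\Sigma_i^{-1}.$$
With known weights and bounded eigenvalues, their Theorem 2.1 gives $e(i)\to0$ when $\Delta_{\min}\gg1+(p/n)^{1/2}$. With estimated weights, their conditions include $\Delta_{\min}\gg p(n^{-1}\log p)^{1/2}$ for (III) and $\Delta_{\min}\gg p^2(n^{-1}\log p)^{1/2}$ for (IV).

We consider the following question. *What are all the solutions of (1.2), and, for each of them, how large must $\Delta_{\min}$ be when the weights are unknown?*

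Several results bear on particular cases. Huang, Tong and Zhao (2010) corrected the bias of the diagonal classifier under normality. Yang and Cheng (2018) corrected the full quadratic classifier in moderate dimension. Cai and Zhang (2021) showed that the Bayes rule cannot be mimicked when $p\gtrsim n$, even for diagonal covariance matrices. Wang, Wu and Yao (2021) found phase transitions for $e(i)\to0$ in a model with rare and weak signals.

For Gaussian location models, sharp results on classification from training samples were given by Gerber and Polyanskiy (2024) and by Gerber, Han and Polyanskiy (2023). Jia and Polyanskiy (2025) treated orthosymmetric, quadratically convex parameter sets up to logarithmic factors. The parameter sets arising here are sections of the spectral-norm ball, and they need not be orthosymmetric. For estimation over such sets, Juditsky and Nemirovski (2018) proved optimality up to logarithmic factors by reading a Gaussian prior off a dual semidefinite program. We borrow that idea. Li and Neykov (2026) used a semidefinite relaxation for signal detection. We know of no earlier classification boundary for a general solution of (1.2). The one obtained here has no logarithmic gap and includes the dependence on the error level.

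An example shows that counting parameters does not give the answer. Every graph on the variables defines a solution of (1.2). A band graph of width $\lceil p^{1/2}\rceil$ has of order $p^{3/2}$ edges, and so does the graph joining $\lceil p^{1/2}\rceil$ hubs to all vertices. With fixed sample sizes, the boundary is $p^{3/4}$ for the first graph and $p^{1/2}$ for the second.

In Section 2, we solve the trace equation and define the complexity of a solution. In Section 3, we give a classifier and a matching lower bound. In Section 4, we evaluate the boundary for particular rules and treat diverging eigenvalues for graphs of bounded degree. Section 5 contains concluding remarks. Proofs are in the appendices.

## 2 Solutions of the trace equation

### 2.1 Characterization

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, and let $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or operator norm. For operators acting on a space of matrices, $\operatorname{Tr}$ and $\|\cdot\|_{HS}$ denote the trace and the Hilbert–Schmidt norm.

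A *weighting rule* is a map $A(\cdot)$ of the positive definite cone into itself such that $A_i=A(\Sigma_i)$ solves (1.2) for all $\Sigma_1,\Sigma_2$. No continuity is assumed.

**Proposition 2.1.** *The weighting rules are in one-to-one correspondence with the affine subspaces $\mathcal L\subset\mathbb S$ that contain a positive definite matrix, through*
$$A(\Sigma)=\operatorname*{argmin}_{A\in\mathcal L,\ A\succ0}\{\operatorname{tr}(\Sigma A)-\log|A|\}.$$
*If $\mathcal V$ is the direction space of $\mathcal L$ and $P_{\mathcal V}$ is the orthogonal projection onto it, then*
$$P_{\mathcal V}\Sigma=P_{\mathcal V}\{A(\Sigma)^{-1}\}.\tag{2.1}$$

Thus (1.2) is the Pythagorean identity for a likelihood projection (cf. Csiszár, 1975), onto a model of the type studied by Anderson (1970) and Dempster (1972). Rules (I) to (IV) correspond to $\{I_p\}$, the multiples of $I_p$, the diagonal matrices and $\mathbb S$.

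From now on we fix a rule and put $d=\dim\mathcal V$. We assume $I_p\in\mathcal L$, which can be arranged by a linear change of variables.

### 2.2 Complexity of a rule

For a $p\times p$ matrix $D\succeq0$, let $T_D$ be the self-adjoint operator on $\mathcal V$ with $\langle X,T_DX\rangle=\operatorname{tr}(DX^2)$. Let $K_D$ be the positive part of $\mathrm{Id}-T_D$, extended by zero to $\mathcal V^\perp$. For $s>0$ and $t\ge1$, define
$$r(s)=\min_{D\succeq0}\big\{\operatorname{tr}D+s^{-1/2}\|K_D\|_{HS}\big\},\tag{2.2}$$
$$\rho(n,t)=t+(pt/n)^{1/2}+r(n/t).\tag{2.3}$$
We will show that $\rho(n,t)$ is the boundary for the error level $e^{-t}$.

The operator $K_D$ discards part of $\mathcal V$. In (2.2), the first term bounds the divergence that can be lost, and the second measures the noise in the part retained. The problem is convex and does not involve the data. For $a\ge1$, the definitions give
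$$\rho(n,at)\le a\rho(n,t),\qquad\rho(n,t)\le a^{1/2}\rho(an,t).\tag{2.4}$$

For a self-adjoint operator $\Psi$ on $\mathcal V$ with eigenvalues $\psi_j$ and orthonormal eigenvectors $E_j$, put $Q(\Psi)=\sum_j\psi_jE_j^2$. Since $\operatorname{Tr}(\Psi T_D)=\operatorname{tr}\{DQ(\Psi)\}$, the map $Q$ is linear and preserves order. A centered random element $X$ of $\mathcal V$ with covariance $\Psi$ has $E(X^2)=Q(\Psi)$.

**Proposition 2.2.** *It holds that*
$$r(s)=\max\big\{\operatorname{Tr}\Psi:\ \Psi\succeq0,\ \|\Psi\|_{HS}\le s^{-1/2},\ Q(\Psi)\preceq I_p\big\}.\tag{2.5}$$
*Every minimizer $D$ in (2.2) satisfies $Q(K_D)\preceq s\,r(s)I_p$.*

## 3 The classification boundary

### 3.1 Preliminary

Fix $M\ge2$. Throughout, $c$ and $C$ are positive constants that depend only on $M$ and may change between occurrences. We assume $n\ge4$ and use the following conditions for $i=1,2$:

**(A-i)** $\operatorname{Var}\{(x-\mu_i)^TB(x-\mu_i)\}\le M\operatorname{tr}\{(\Sigma_iB)^2\}$ for $x\in\pi_i$ and all $B\in\mathbb S$.

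**(A-ii)** $M^{-1}I_p\preceq A_i\preceq MI_p$.

**(A-iii)** $\Sigma_i\preceq MI_p$.

Gaussian populations satisfy (A-i). So does the factor model of Aoshima and Yata (2019) with uniformly bounded fourth moments, for a suitable $M$. We do not assume that $\Sigma_i^{-1}\in\mathcal L$, nor that any parameter is sparse.

### 3.2 A quadratic classifier attaining the boundary

Choose $t\ge1$. Let $D$ minimize (2.2) for $s=n/t$, and put $K=K_D$ and $k=\lfloor n/2\rfloor$. From the first $k$ observations of each class, compute sample covariance matrices $S_i'$ and set
$$\widehat B=K(S_1'-S_2'),\qquad\ell=\|\widehat B\|_F/t^{1/2}.$$
Obtain $B$ by clipping the eigenvalues of $\widehat B$ to $[-\ell,\ell]$. Put $G=I_p+B^2/\ell$, with $G=I_p$ if $\ell=0$.

From here on, $\bar x_i$, $S_i$ and $W_i$ are computed from the next $k$ observations of each class, so that $k$ replaces $n_i$ in (1.1). We assign $x_0$ to $\pi_1$ if
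$$J(G,B)=W_2(G)-W_1(G)+2(x_0-\bar x_1)^TB(x_0-\bar x_2)-\operatorname{tr}\{B(S_1+S_2)\}>0,\tag{3.1}$$
and to $\pi_2$ otherwise.

No sample matrix is inverted. The use of both means in the quadratic term removes the bias due to $\mu_{12}$. The term $B^2/\ell$ in $G$ compensates for the variance that $\mu_{12}$ still contributes.

**Theorem 3.1.** *Assume (A-i) to (A-iii). The classifier (3.1) has the following properties.*

*(i) If $\Delta_{\min}\ge Ct^{1/2}\rho(n,t)$, then $e(1)+e(2)\le C/t$.*

*(ii) If the populations are Gaussian, $t\le np^{1/3}$ and $\Delta_{\min}\ge C\rho(n,t)$, then $e(1)+e(2)\le Ce^{-t}$.*

### 3.3 Lower bound and sharpness

Let $R(\Delta)$ be the minimax value of $e(1)+e(2)$ over Gaussian pairs that satisfy (A-ii), (A-iii) and $\Delta_{\min}\ge\Delta$. The infimum is over all classifiers, quadratic or not. Let $R^*(\Delta)$ be the corresponding value when normality is replaced by (A-i). Then $R\le R^*\le1$, and the value $1$ corresponds to guessing.

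**Theorem 3.2.** *Let $p\ge128$, $1\le t\le n_{\max}p^{1/3}$ and $0<\varepsilon\le1$. If $\Delta\le c\varepsilon\rho(n_{\max},t)$, then*
$$R(\Delta)\ge1-(1-e^{-\varepsilon t})^{1/2}-2\exp(-tp^{1/3}/16).$$
*This remains true if one also requires $\Sigma_i^{-1}\in\mathcal L$.*

The two theorems answer the question of Section 1.

**Corollary 3.1.** *Assume $n_{\max}\le Mn$ and $p\ge C$. For every weighting rule and every $t$ with $3\le t\le np^{1/3}/2$,*
$$c\,\rho(n,t)\ \le\ \inf\{\Delta:R(\Delta)\le e^{-t}\}\ \le\ C\rho(n,t).$$

**Corollary 3.2.** *Let $p\to\infty$ with $n_{\max}/n$ bounded. The rule may vary arbitrarily with $p$, and $n$ may be fixed. If $\Delta/\rho(n,1)\to\infty$, then $R^*(\Delta)\to0$. If $\Delta/\rho(n,1)\to0$, then $R(\Delta)\to1$.*

Since $\rho(n,1)=1+(p/n)^{1/2}+r(n)$, the price of not knowing the weights is the term $r(n)$.

## 4 Boundaries for particular rules

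### 4.1 Rules (I) to (IV) and fixed sample sizes

**Proposition 4.1.** *For $d\ge1$, let $q=\|Q(\mathrm{Id})\|$. Then $q\le(p+1)/2$ and*
$$\min\{d/q,(d/s)^{1/2}\}\le r(s)\le\min\{p,(d/s)^{1/2}\}.$$

For (I) we have $r=0$. For (II) to (IV), $Q(\mathrm{Id})=(d/p)I_p$, so the two bounds coincide. Hence
$$\rho(n,t)\asymp t+(pt/n)^{1/2}\ \text{ for (I) to (III)},\qquad\rho(n,t)\asymp t+p\min\{1,(t/n)^{1/2}\}\ \text{ for (IV)}.$$
More generally, every rule with $d=O(p)$ has the same boundary as (I). An example is the space of symmetric Toeplitz matrices.

The geometric classifier of Aoshima and Yata (2011), which estimates (II), is consistent with fixed sample sizes when $\Delta_{\min}$ is of order $p$. The next result identifies all rules for which this can be achieved.

**Corollary 4.1.** *Let $n_1,n_2\ge4$ be fixed and $p\to\infty$. Then $R^*(ap)\to0$ for every fixed $a>0$ if and only if $d=o(p^2)$. The same holds for $R$.*

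### 4.2 Rules defined by a graph

Given a graph on $\{1,\dots,p\}$, let $\mathcal L=\mathcal V$ consist of the symmetric matrices supported on its edges and the diagonal. The empty graph gives (III), and the complete graph gives (IV). For a vertex set $H$, let $m(H)$ be the number of edges with no endpoint in $H$.

**Proposition 4.2.** *For every graph, with absolute constants,*
$$\rho(n,t)\asymp t+\min_H\Big[\#H+\Big\{\frac{t\,(p+m(H))}{n}\Big\}^{1/2}\Big].$$

A vertex therefore adds at most a constant to the boundary, whatever its degree. By contrast, the minimax rate for learning a Gaussian graphical model in total variation is determined by the numbers of vertices and edges (Devroye, Mehrabian and Reddad, 2020).

For the hub graph of Section 1, take $H$ to be the set of hubs. For the band graph, deleting $o(p)$ vertices leaves of order $p^{3/2}$ edges. This gives the two boundaries stated there.

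### 4.3 Diverging eigenvalues

For graphs of bounded degree, (A-iii) can be dropped and no tuning is needed.

**Proposition 4.3.** *Consider a graph with degrees at most $M$, and assume (A-i) and (A-ii). The classifier (3.1) with $G=I_p$ and $B=P_{\mathcal V}(S_1'-S_2')$ satisfies*
$$e(1)+e(2)\le C\Big\{\frac{\max_i\|\Sigma_i\|}{\Delta_{\min}}+\frac{\max_i\operatorname{tr}(\Sigma_i^2)}{n\Delta_{\min}^2}\Big\}.$$

The right side tends to zero exactly under conditions (C-i′) and (C-ii′) of Aoshima and Yata (2019), which they use for *known* weights. For (III), the exponential moments and the condition $p^2\log p=o(n\Delta_{\min}^2)$ in their Corollary 4.3 can thus be removed by changing the classifier.

**Remark 1.** Some change of classifier is necessary. Take $\pi_i=N_p(\mu_i,I_p)$, $\|\mu_{12}\|^2=o(p)$ and $(n_1,n_2)=(5,10)$. By the law of large numbers, the full-sample plug-in version of (1.1) for (III), divided by $p$, converges in probability to
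$$\frac{n_i^2-1}{n_i(n_i-3)}-\frac1{n_i}+E\log\frac{\chi^2_{n_i-1}}{n_i-1}.$$
This exceeds $1.9$ for $n_i=5$ and is below $1.4$ for $n_i=10$, so $e(1)\to1$. The classifier of Proposition 4.3 is consistent once $\|\mu_{12}\|^2/p^{1/2}\to\infty$.

## 5 Concluding remarks

The trace equation has one weighting rule for each affine space meeting the positive definite cone, and (2.3) gives the classification boundary of all of them. The primal program (2.2) supplies the classifier, and the dual program (2.5) supplies the hardest populations.

The boundary is sharp up to constants under (A-ii) and (A-iii), for comparable sample sizes and for error levels down to $\exp(-np^{1/3}/2)$. For very unequal sample sizes, our upper bound involves $n$ and our lower bound involves $n_{\max}$, and we have not closed that gap. Diverging eigenvalues are treated only in Proposition 4.3.

## Appendix A

This appendix proves the theorems. The lemmas, propositions and corollaries are proved in Appendix B. We write $\mu=\mu_{12}$ and use the following published results.

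**(F1)** For a standard normal vector $g$ and a symmetric matrix $H$, we have $|g^THg-\operatorname{tr}H|\le4t^{1/2}\|H\|_F+2t\|H\|$ with probability at least $1-4e^{-t}$. This is Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $H$.

**(F2)** If a set has standard Gaussian measure at least $1/2$, its closed $u$-neighborhood has measure at least $1-e^{-u^2/2}$ (Borell, 1975).

**(F3)** A $d_1\times d_2$ matrix $N$ with centered, jointly Gaussian entries satisfies $E\|N\|\le\{2v\log(d_1+d_2)\}^{1/2}$, where $v=\max\{\|E(N^TN)\|,\|E(NN^T)\|\}$ (Tropp, 2015, Theorem 4.1.1).

**(F4)** A centered Gaussian element $X$ of $\mathbb S$ with covariance operator $\Psi$ satisfies
$$E\|X\|\le C\{\|E(X^2)\|^{1/2}+\|\Psi\|^{1/2}(\log p)^{3/2}\}$$
(Bandeira, Boedihardjo and van Handel, 2023, Theorem 1.2 and (1.11)).

**(F5)** If $\Pi=N(0,\Psi)$ and $\Pi'$ is a probability measure, there is a coupling of $u\sim\Pi$ and $u'\sim\Pi'$ with $E\|u-u'\|^2\le2\|\Psi\|\operatorname{KL}(\Pi',\Pi)$ (Talagrand, 1996, after a linear change of variables).

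**(F6)** The total variation distance between $P$ and $P'$ is at most $\{1-e^{-\operatorname{KL}(P,P')}\}^{1/2}$ (Bretagnolle and Huber, 1979).

**Proof of Theorem 3.1.** Exchanging the class labels changes the sign of $J$, so we may assume $x_0\in\pi_1$. Write $\rho=\rho(n,t)$ and $\gamma=\langle\Sigma_{12},K\Sigma_{12}\rangle$. Let $\alpha=1/t$ in part (i) and $\alpha=e^{-t}$ in part (ii). Since $\operatorname{tr}D\le\rho$, Lemma B.1 gives
$$\|\mu\|^2+\gamma\ge c\Delta_{\min}-\rho.\tag{A.1}$$

*Step 1: the second half of the data.* Condition on $S_1'$ and $S_2'$. By construction,
$$\|B\|\le\ell,\quad\|B\|_F\le t^{1/2}\ell,\quad\|G\|\le1+\ell,\quad\|G\|_F\le p^{1/2}+t^{1/2}\ell.$$
Also $B^2\preceq\ell G$, so $\|G\mu\|^2+\|B\mu\|^2\le(1+2\ell)\mu^TG\mu$. By Lemma B.2, with conditional probability at least $1-C\alpha$,
$$J\ge\mu^TG\mu+\langle B,\Sigma_{12}\rangle-C\big[\{(t+t\ell)\mu^TG\mu\}^{1/2}+(pt/n)^{1/2}+t+t\ell\big].$$

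If $\ell>0$, the inequality $(|x|-\ell)_+\le x^2/(4\ell)$ shows that the nuclear norm of $\widehat B-B$ is at most $\|\widehat B\|_F^2/(4\ell)=t\ell/4$. The bound $t\ell/4$ also holds if $\ell=0$. Since $\|\Sigma_{12}\|\le M$, clipping changes $\langle\widehat B,\Sigma_{12}\rangle$ by at most $Mt\ell/4$. Using $G\succeq I_p$ and the arithmetic-geometric mean inequality, we obtain
$$J\ge\tfrac12\|\mu\|^2+\langle\widehat B,\Sigma_{12}\rangle-C(\rho+t^{1/2}\|\widehat B\|_F).\tag{A.2}$$

*Step 2: the first half of the data.* Put $Z_i=S_i'-\Sigma_i$ and $Z=Z_1-Z_2$. Since $0\preceq K\preceq\mathrm{Id}$, we have $\|K\Sigma_{12}\|_F^2\le\gamma$. Therefore
$$\langle\widehat B,\Sigma_{12}\rangle=\gamma+\langle K\Sigma_{12},Z\rangle,\qquad\|\widehat B\|_F\le\gamma^{1/2}+\|KZ\|_F.\tag{A.3}$$
Apply (B.2) to $K\Sigma_{12}$ and to the eigenvectors of $K$. As $\|K\|_{HS}^2\le(n/t)\rho^2$, this gives
$$E\langle K\Sigma_{12},Z_i\rangle^2\le C\gamma/n,\qquad E\|KZ_i\|_F^2\le C\|K\|_{HS}^2/n\le C\rho^2/t.\tag{A.4}$$

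In part (i), Markov's inequality gives $|\langle K\Sigma_{12},Z\rangle|\le(t\gamma)^{1/2}$ and $\|KZ\|_F\le\rho$ with probability at least $1-C/t$. Then (A.2), (A.3) and $t\le\rho$ yield
$$J\ge\tfrac12(\|\mu\|^2+\gamma)-Ct^{1/2}\rho.$$
By (A.1), this is positive under the hypothesis of (i).

In part (ii), the condition $t\le np^{1/3}$ implies
$$(t/n)^2\le(pt/n)^{1/2}\le\rho.\tag{A.5}$$
The matrix $(k-1)S_i'$ is Wishart with $k-1\ge n/5$ degrees of freedom. Hence (F1) gives
$$|\langle K\Sigma_{12},Z\rangle|\le C\{(t/n)^{1/2}+t/n\}\gamma^{1/2}\le C(\rho\gamma)^{1/2}$$
with probability at least $1-8e^{-t}$. By Lemma B.3, $\|KZ\|_F\le C\rho/t^{1/2}$ with probability at least $1-2e^{-t}$. Now (A.2) and (A.3) yield $J\ge\frac12(\|\mu\|^2+\gamma)-C\rho$, and (A.1) finishes the proof. ∎

**Proof of Theorem 3.2.** In this proof, $n$ stands for $n_{\max}$. Let $h$ be the largest of the three terms in (2.3), so that $h\ge\rho(n,t)/3$.

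If $h=t$, take $\Sigma_1=\Sigma_2=I_p$ and $\|\mu\|^2=2\varepsilon t$. Then $A_i=I_p$ and $\Delta_{\min}=2\varepsilon t$. The two possible laws of the data have KL divergence $\varepsilon t$, and (F6) proves the claim. We turn to the other two cases.

*Step 1: the prior.* Put $\tau=t/(nh)$. From $h\ge t$, $h\ge(pt/n)^{1/2}$ and $t\le np^{1/3}$, we have
$$\tau\le p^{-1/3},\qquad h/\tau\ge\max\{p,(npt)^{1/2}\}\ge\max\{p,tp^{1/3}\}.\tag{A.6}$$
We construct a Euclidean space with norm $|\cdot|$, a $1$-Lipschitz map $\phi$ on it, distributions $P_u$, and a covariance operator $\Psi$ satisfying
$$3h/4\le\operatorname{Tr}\Psi\le h,\qquad\|\Psi\|\le\tau.\tag{A.7}$$

(a) If $h=(pt/n)^{1/2}$, use $\mathbb R^p$ with $\phi(u)=u$, $P_u=N_p(u,I_p)$ and $\Psi=\tau I_p$. Here $p\tau=h$.

(b) If $h=r(n/t)$, use $\mathcal V$ with the Frobenius norm. Let $\phi$ be the metric projection onto the convex set $\{X\in\mathcal V:\|X\|\le1/2\}$, and let $P_u=N_p(0,\{I_p+\phi(u)\}^{-1})$. Obtain $\Psi$ from a maximizer in (2.5), with $s=n/t$, by replacing each eigenvalue $\psi_j$ with $\min\{\psi_j,\tau\}$. The trace decreases by at most $\sum_j\psi_j^2/(4\tau)\le h/4$. Thus (A.7) holds, and $Q(\Psi)\preceq I_p$.

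In both cases, $\pi_i=P_{u_i}$ satisfies (A-ii) and (A-iii), and $A_i=\Sigma_i^{-1}\in\mathcal L$. Hence $\Delta_1=2\operatorname{KL}(P_{u_1},P_{u_2})$, and Lemma B.1 gives
$$\Delta_{\min}\ge c|\phi(u_1)-\phi(u_2)|^2,\qquad\operatorname{KL}(P_{u_1},P_{u_2})\le C|u_1-u_2|^2.\tag{A.8}$$
Draw $u_1,u_2$ independently from $\Pi=N(0,\eta\Psi)$, where $\eta=\eta_0\varepsilon$ and $\eta_0$ is a small constant.

*Step 2: separation.* The variable $|u_1-u_2|^2$ has mean at least $3\eta h/2$ and variance $8\eta^2\|\Psi\|_{HS}^2\le8\eta^2\tau h$. It is therefore below $\eta h$ with probability at most $32\tau/h\le1/4$.

In case (b), (F4) and (A.6) give
$$E\|u_i\|\le C\eta^{1/2}\{1+p^{-1/6}(\log p)^{3/2}\}\le C\eta^{1/2}.$$
So $P\{\phi(u_i)\ne u_i\}\le1/8$ if $\eta_0$ is small.

In both cases, $f=|\phi(u_1)-\phi(u_2)|$ is thus at least $(\eta h)^{1/2}$ with probability at least $1/2$. As a function of the underlying standard normal vector, $f$ is $(2\eta\tau)^{1/2}$-Lipschitz. By (F2) and (A.6),
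$$P\{f<(\eta h)^{1/2}/2\}\le e^{-h/(16\tau)}\le\exp(-tp^{1/3}/16).\tag{A.9}$$
Outside this event, (A.8) gives $\Delta_{\min}\ge c\varepsilon\rho(n,t)$.

*Step 3: information.* Let $\mathbb P_i$ be the joint law of $x_0$ and the training data when $x_0\sim P_{u_i}$, averaged over the prior. Under both laws, $x_0$ has distribution $\bar P=\int P_u\,d\Pi(u)$. Let $\Pi_x$ be the posterior of $u\sim\Pi$ after one observation $x\sim P_u$. Given $x_0=x$, the training data have law
$$\int P_u^{\otimes n_1}d\Pi_x\otimes\int P_u^{\otimes n_2}d\Pi\ \text{ under }\mathbb P_1,\qquad\int P_u^{\otimes n_1}d\Pi\otimes\int P_u^{\otimes n_2}d\Pi_x\ \text{ under }\mathbb P_2.$$
Couple $\Pi_x$ and $\Pi$ by (F5). The chain rule, the joint convexity of KL divergence and (A.8) give
$$\operatorname{KL}(\mathbb P_1,\mathbb P_2)\le C(n_1+n_2)\eta\tau\,E\operatorname{KL}(\Pi_{x_0},\Pi).$$
The last expectation is the mutual information between $u$ and one observation. Therefore
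$$E\operatorname{KL}(\Pi_{x_0},\Pi)=E\operatorname{KL}(P_{u_1},\bar P)\le E\operatorname{KL}(P_{u_1},P_{u_2})\le C\eta h.$$
It follows that $\operatorname{KL}(\mathbb P_1,\mathbb P_2)\le C\eta^2n\tau h=C\eta^2t\le\varepsilon t$ for small $\eta_0$. (Polyanskiy and Wu (2016) use couplings and (F5) in a similar way in information theory.)

By (F6), the prior average of $e(1)+e(2)$ is at least $1-(1-e^{-\varepsilon t})^{1/2}$ for every classifier. The event in (A.9) contributes at most twice its probability to this average. The theorem follows. ∎

## Appendix B

**Proof of Proposition 2.1.** Equation (1.2) can be written as
$$\langle\Sigma_i-A_i^{-1},A_{i'}-A_i\rangle=0.\tag{B.1}$$
The function $\operatorname{tr}(\Sigma A)-\log|A|$ is strictly convex and has compact sublevel sets in the positive definite cone. Given $\mathcal L$, it therefore has a unique minimizer on $\mathcal L$, characterized by $\Sigma-A^{-1}\perp\mathcal V$. This proves (2.1), and hence (B.1).

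Conversely, given a weighting rule, let $\mathcal L$ be the affine hull of its range. For fixed $\Sigma$, the differences $A(\Sigma')-A(\Sigma)$ span $\mathcal V$. So (B.1) gives $\Sigma-A(\Sigma)^{-1}\perp\mathcal V$, and $A(\Sigma)$ is the minimizer.

Finally, each positive definite $A\in\mathcal L$ is the minimizer for $\Sigma=A^{-1}$. Thus the rule determines $\mathcal L$. ∎

**Proof of Proposition 2.2.** Let $\mathcal C=\{\Psi\succeq0:\|\Psi\|_{HS}\le s^{-1/2}\}$. We have $s^{-1/2}\|K_D\|_{HS}=\max_{\Psi\in\mathcal C}\operatorname{Tr}\{\Psi(\mathrm{Id}-T_D)\}$, so
$$r(s)=\inf_{D\succeq0}\max_{\Psi\in\mathcal C}\big[\operatorname{Tr}\Psi+\operatorname{tr}\{D(I_p-Q(\Psi))\}\big].$$
The expression is affine in each variable, and $\mathcal C$ is compact and convex. By the minimax theorem (Sion, 1958), we may exchange the two operations. The infimum over $D$ is $\operatorname{Tr}\Psi$ if $Q(\Psi)\preceq I_p$, and $-\infty$ otherwise. This proves (2.5).

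For optimal $D$ and $\Psi$,
$$r(s)=\operatorname{Tr}\Psi\le\operatorname{tr}D+\operatorname{Tr}\{\Psi(\mathrm{Id}-T_D)\}\le\operatorname{tr}D+\operatorname{Tr}(\Psi K_D)\le\operatorname{tr}D+s^{-1/2}\|K_D\|_{HS}=r(s).$$
Equality in the Cauchy–Schwarz inequality gives $K_D=s^{1/2}\|K_D\|_{HS}\Psi$, which also holds when $K_D=0$. Thus $Q(K_D)\preceq s^{1/2}\|K_D\|_{HS}I_p\preceq s\,r(s)I_p$. ∎

**Lemma B.1.** *Under (A-ii), $\Delta_i\asymp\|\mu\|^2+\|A_1-A_2\|_F^2$, with constants depending only on $M$. Moreover, for every $D\succeq0$,*
$$\Delta_i\le C\{\|\mu\|^2+\langle\Sigma_{12},K_D\Sigma_{12}\rangle+\operatorname{tr}D\}.$$

*Proof.* Let $X=A_2-A_1\in\mathcal V$. The covariance part of (1.3) is $\sum_j(\xi_j-1-\log\xi_j)$, where the $\xi_j\in[M^{-2},M^2]$ are the eigenvalues of $A_i^{-1/2}A_{i'}A_i^{-1/2}$. It is comparable to $\sum_j(\xi_j-1)^2=\|A_i^{-1/2}XA_i^{-1/2}\|_F^2$, and hence to $\|X\|_F^2$. This proves the first claim.

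By (2.1), $U=P_{\mathcal V}\Sigma_{12}$ equals $P_{\mathcal V}(A_1^{-1}XA_2^{-1})$. Therefore
$$\|U\|_F\le M^2\|X\|_F,\qquad\langle U,X\rangle=\|A_1^{-1/2}XA_2^{-1/2}\|_F^2\ge M^{-2}\|X\|_F^2.$$
On $\mathcal V$ we have $0\preceq\mathrm{Id}-K_D\preceq\mathrm{Id}$ and $\mathrm{Id}-K_D\preceq T_D$. Applying the Cauchy–Schwarz inequality to $K_D$ and to $\mathrm{Id}-K_D$ gives
$$\langle U,X\rangle\le\langle U,K_DU\rangle^{1/2}\|X\|_F+\|U\|_F\{\operatorname{tr}(DX^2)\}^{1/2}.$$
Since $\|X\|\le M$, we obtain $M^{-2}\|X\|_F\le\langle U,K_DU\rangle^{1/2}+M^3(\operatorname{tr}D)^{1/2}$. This proves the second claim. ∎

**Lemma B.2.** *Assume (A-i). Fix $G\succ0$ and $B\in\mathbb S$, and let $x_0\in\pi_1$. Then*
$$\operatorname{Var}\langle B,S_i\rangle\le C\operatorname{tr}\{(\Sigma_iB)^2\}/n,\tag{B.2}$$
*and likewise for $S_i'$. Also, $EJ=\mu^TG\mu+\langle B,\Sigma_{12}\rangle$ and*
$$\operatorname{Var}J\le C\max_{i,l}\{\mu^TG\Sigma_iG\mu+\mu^TB\Sigma_iB\mu+\operatorname{tr}(\Sigma_iG\Sigma_lG)/n+\operatorname{tr}(\Sigma_iB\Sigma_lB)\}.\tag{B.3}$$
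*Under (A-iii), the bound*
$$|J-EJ|\le Ct^{1/2}\{\|G\mu\|+\|B\mu\|+n^{-1/2}\|G\|_F+\|B\|_F\}+Ct(\|G\|+\|B\|)$$
*holds with probability at least $1-C/t$. For Gaussian populations it holds with probability at least $1-Ce^{-t}$.*

*Proof.* Let $z_0=x_0-\mu_1$. Let $z_{i1},\dots,z_{ik}$ be the second group of observations from $\pi_i$, centered at $\mu_i$, and let $\bar z_i$ be their mean. Put
$$\zeta_i(B)=\frac1{k(k-1)}\sum_{j\ne l}z_{ij}^TBz_{il}.$$
This has mean zero and variance $2\operatorname{tr}\{(\Sigma_iB)^2\}/\{k(k-1)\}$. The identity $\langle B,S_i\rangle=k^{-1}\sum_jz_{ij}^TBz_{ij}-\zeta_i(B)$ and (A-i) prove (B.2).

Using $\bar z_i^TG\bar z_i-\operatorname{tr}(S_iG)/k=\zeta_i(G)$, we expand
$$\begin{aligned}J-\mu^TG\mu-\langle B,\Sigma_{12}\rangle={}&2\mu^TG(z_0-\bar z_2)+2\mu^TB(z_0-\bar z_1)\\&+2z_0^TG(\bar z_1-\bar z_2)+\zeta_2(G)-\zeta_1(G)\\&+2\{z_0^TBz_0-\operatorname{tr}(B\Sigma_1)\}-2z_0^TB(\bar z_1+\bar z_2)\\&+2\bar z_1^TB\bar z_2-\sum_{i=1}^2\langle B,S_i-\Sigma_i\rangle.\end{aligned}$$
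Each term is centered and has variance at most the right side of (B.3). This gives the mean and the variance, and Chebyshev's inequality gives the first probability bound.

For Gaussian populations, the first two terms are Gaussian. Each other term is a centered quadratic form in a standard normal vector. Its matrix $H$ has $\|H\|\le C(\|G\|+\|B\|)$, and $2\|H\|_F^2$ is the variance of the term. Apply (F1) to each of them. ∎

**Lemma B.3.** *Let the populations be Gaussian and satisfy (A-iii), and let $1\le t\le np^{1/3}$. With $K$ as in Section 3.2 and $\rho=\rho(n,t)$, we have $\|K(S_i'-\Sigma_i)\|_F\le C\rho/t^{1/2}$ with probability at least $1-e^{-t}$.*

*Proof.* Put $\theta=n\rho/t$. Then $\theta\ge\max\{n,(np/t)^{1/2}\}\ge\max\{n,p^{1/3}\}$. By Proposition 2.2, $Q(K^2)\preceq Q(K)\preceq\theta I_p$.

Write $S_i'=YY^T/\nu$, where $\nu=k-1$ and $Y$ has $\nu$ independent $N_p(0,\Sigma_i)$ columns. Consider the Gaussian linear map $N_Y:X\mapsto(KX)Y$ from $\mathbb S$ to $\mathbb R^{p\times\nu}$. Let $(\kappa_j,E_j)$ be the eigenpairs of $K$ on $\mathcal V$. For fixed $X\in\mathbb S$ and $H\in\mathbb R^{p\times\nu}$,
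$$E\|N_YX\|_F^2\le M\nu\|X\|_F^2,$$
$$E\|N_Y^*H\|_F^2=\sum_j\kappa_j^2E\langle Y,E_jH\rangle^2\le M\operatorname{tr}\{H^TQ(K^2)H\}\le M\theta\|H\|_F^2.$$
Hence (F3) gives $E\|N_Y\|\le\{2M\theta\log(p^2+pn)\}^{1/2}\le C\theta$. By this, (A.4) and Markov's inequality, the closed set of matrices $Y_0$ with
$$\|N_{Y_0}\|\le C\theta,\qquad\|K(Y_0Y_0^T/\nu-\Sigma_i)\|_F\le C\rho/t^{1/2}$$
has probability at least $1/2$.

By (F2), with probability at least $1-e^{-t}$ we can write $Y=Y_0+H$, where $Y_0$ is in this set and $\|H\|_F^2\le2Mt$. For $X\in\mathbb S$ with $\|X\|_F\le1$,
$$\langle X,K(YY^T-Y_0Y_0^T)\rangle=2\langle N_{Y_0}X,H\rangle+\langle KX,HH^T\rangle\le C(\theta t^{1/2}+t).$$
Divide by $\nu\ge n/5$. We have $\theta t^{1/2}/n=\rho/t^{1/2}$, and (A.5) gives $t/n\le\rho^{1/2}\le\rho/t^{1/2}$. The lemma follows. ∎

**Proof of Corollary 3.1.** For the upper bound, apply Theorem 3.1(ii) with $t$ replaced by $t+\log C$, where $C\ge1$ is the constant in its error bound. This value is at most $np^{1/3}$ for large $p$, and it is at most a constant multiple of $t$. Then use (2.4).

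For the lower bound, take $\varepsilon=1/2$ in Theorem 3.2. Together with (2.4), this gives
$$R(c\rho(n,t))\ge\tfrac12e^{-t/2}-2\exp(-tp^{1/3}/16)>e^{-t}$$
for $t\ge3$ and large $p$. Since $R$ is nonincreasing, the result follows. ∎

**Proof of Corollary 3.2.** If $a=\Delta/\rho(n,1)\to\infty$, take $t=a^{1/2}$. Then (2.4) gives $t^{1/2}\rho(n,t)\le a^{3/4}\rho(n,1)=o(\Delta)$, and Theorem 3.1(i) applies. If $a\to0$, apply Theorem 3.2 with $t=1$ and $\varepsilon=\Delta/\{c\rho(n_{\max},1)\}$, which tends to zero by (2.4). ∎

**Proof of Proposition 4.1.** The choices $D=I_p$ and $D=0$ in (2.2) give the upper bound. The choice $\Psi=\min\{q^{-1},(sd)^{-1/2}\}\mathrm{Id}$ in (2.5) gives the lower bound.

The matrices $e_ae_a^T$ and $E_{ab}=(e_ae_b^T+e_be_a^T)/\sqrt2$, $a<b$, form an orthonormal basis of $\mathbb S$. Their squares sum to $\{(p+1)/2\}I_p$, and this sum is the same for every orthonormal basis. Extending a basis of $\mathcal V$ to one of $\mathbb S$ shows that $q\le(p+1)/2$. ∎

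**Proof of Corollary 4.1.** If $d=o(p^2)$, Proposition 4.1 gives $\rho(n,1)=o(p)$, and Corollary 3.2 applies. Otherwise, Proposition 4.1 shows that $\rho(n_{\max},1)/p$ is bounded away from zero along a subsequence. For sufficiently small $a$, Theorem 3.2 with $t=\varepsilon=1$ bounds $R(ap)$ away from zero along that subsequence. ∎

**Proof of Proposition 4.2.** We have $\operatorname{tr}(DE_{ab}^2)=(D_{aa}+D_{bb})/2$. Given $H$, take $D=2\sum_{a\in H}e_ae_a^T$. Then $T_D$ is diagonal in the basis above, and $K_D$ is the projection onto the entries with neither index in $H$. Hence
$$r(s)\le2\#H+[\{p+m(H)\}/s]^{1/2}.$$

Conversely, given $D\succeq0$, let $H=\{a:D_{aa}>1/2\}$. Then $\operatorname{tr}D\ge\#H/2$. Each edge $ab$ avoiding $H$ satisfies $\langle E_{ab},K_DE_{ab}\rangle\ge1-\operatorname{tr}(DE_{ab}^2)\ge1/2$, so $\|K_D\|_{HS}\ge m(H)^{1/2}/2$. Substitute both bounds into (2.3). ∎

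**Proof of Proposition 4.3.** Let $x_0\in\pi_1$, and put $U=P_{\mathcal V}\Sigma_{12}$, $\lambda=\max_i\|\Sigma_i\|$ and $\omega=\max_i\operatorname{tr}(\Sigma_i^2)$. Lemma B.2, and Lemma B.1 with $D=0$, give
$$\delta:=EJ=\|\mu\|^2+\|U\|_F^2\ge c\Delta_{\min}.$$

Let $\Sigma=\Sigma_1+\Sigma_2=(\sigma_{ab})$. By (2.1) and (A-ii), its diagonal entries are at most $2M$, so $|\sigma_{ab}|\le2M$ for all $a,b$. Define $\Omega$ on $\mathcal V$ by $\langle X,\Omega X\rangle=\operatorname{tr}\{(\Sigma X)^2\}$. This form dominates each $\operatorname{tr}(\Sigma_iX\Sigma_lX)$.

Each column of $X\in\mathcal V$ has at most $M+1$ nonzero entries. Hence $\operatorname{tr}(X\Sigma X)\le C\|X\|_F^2$ and $\|\Omega\|\le C\lambda$. Writing $a\simeq b$ when $a$ and $b$ are equal or adjacent, we also have
$$\|\Omega\|_{HS}^2\le C\sum_{a\simeq b}\sum_{a'\simeq b'}\sigma_{aa'}^2\sigma_{bb'}^2\le C\sum_{a,a'}\sigma_{aa'}^2\le C\omega.$$

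By (B.2), the covariance operator of $B$ is at most $C\Omega/n$. Therefore
$$E\langle B,\Omega B\rangle\le C(\lambda\|U\|_F^2+\omega/n),\qquad\operatorname{Var}\langle B,U\rangle\le C\lambda\|U\|_F^2.$$
The entries of $B$ have bounded second moments, so the degree bound also gives $E\|B\mu\|^2\le C\|\mu\|^2$. Apply (B.3) conditionally on $B$ and add the variance of the conditional mean. This yields $\operatorname{Var}J\le C(\lambda\delta+\omega/n)$, and Chebyshev's inequality gives the bound for $e(1)$. The case $x_0\in\pi_2$ is symmetric. ∎
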